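# Interior point sampling of box-constrained Poisson inverse problems in almost linear time from a warm start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a Markov chain for the posterior distribution of a box-constrained Tikhonov problem with $N$ unknowns. As in an interior point method, each step solves one linear system of the form $D_\lambda+K^*K$. The number of steps is governed by the supremum $\chi$, over all $\lambda$, of the norm of the correlation matrix of $(D_\lambda+K^*K)^{-1}$. From a polynomially warm start, $N^{o(1)}$ steps give inverse polynomial accuracy whenever $\chi=N^{o(1)}$. Conversely, order $\chi$ steps are needed for some box and some diagonal regularization. For $K=\Delta^{-1}$, discretized by linear elements on nested quasi-uniform meshes of a convex polygon or polyhedron, we prove $\chi=O(\log N)$ in two dimensions and $\chi=O(1)$ in three. The step count is then uniform in the regularization parameter $\beta\ge0$, the noise level, the data and the bounds. In exact arithmetic and for polynomially bounded data, a sample costs $N^{1+o(1)}$ operations from a warm start and $N^{3/2+o(1)}$ operations without one.

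## 1. Introduction

This article concerns uncertainty quantification for the problem

$$\text{minimize}\quad \tfrac12\|\mathcal Ku-f\|^2+\tfrac\beta2\|u\|^2,\qquad \underline u\le u\le\overline u,\tag{1.1}$$

where $\mathcal K$ is a compact operator on $L^2(\Omega)$ and $\beta\ge0$. If $J_\beta$ is the discretized objective, a discrete solution is a mode of the posterior distribution

$$\pi(du)\propto e^{-J_\beta(u)/\gamma}\,\mathbf 1_{\{\underline u<u<\overline u\}}\,du,\qquad u\in\mathbb R^N,\tag{1.2}$$

where $\gamma>0$ is the noise level. Two examples from Drăgănescu and Petra [8] guide the work.

*Example* A: **Time reversal.** The operator $\mathcal K$ maps the initial state of a linear parabolic equation to its state at time $T$.

*Example* B: **Elliptic source identification.** Here $\mathcal K=\Delta^{-1}$, with Dirichlet boundary conditions.

The motivation in [8] is the identification of a contaminant release, where the bounds keep the reconstruction physically meaningful. That paper solves (1.1) by an interior point method and designs a multigrid preconditioner for the matrices $D_\lambda+K^*K$ that arise. Its underlying question is whether bounds make a large inverse problem more expensive. For an ill-posed problem the same question applies to the uncertainty of the reconstruction. Without bounds the posterior is Gaussian and a sample costs one linear solve; see [12] for the contaminant problem. With bounds one either runs a Markov chain or replaces $\pi$ by a more convenient distribution [10].

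The general bounds we know for such chains grow polynomially with $N$. For a polytope of dimension $n$ with $m$ facets, they include $O(mn)$ steps of the Dikin walk [16] and $\widetilde O(m^{1/3}n^{4/3})$ steps of Riemannian Hamiltonian Monte Carlo [13]; see also [19, 20]. Closest to the present work is the sampler of Gu, Shi, Tian and Yang [15], which combines stochastic localization with the isoperimetry of the logarithmic barrier. In the worst case the Poincaré constant of the barrier metric is of order $N$. For the coordinate Gibbs sampler, the bound in [1] is proportional to a condition number, which in Example B is a power of the inverse mesh size when $\beta$ is small.

Our main result is that the Poincaré constant of the barrier metric, in a weak form sufficient for sampling, is controlled by a linear-algebraic quantity $\chi$ attached to the matrices of [8]. Theorem 4.6 shows that

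$$\exp\Big(C\sqrt{\log N\,\log(2\chi\log N)}\Big)$$

linear solves produce a sample, if the start is polynomially warm and the accuracy is inverse polynomial. No assumption is made on the active set, and the constraints are not smoothed. Proposition 4.8 shows that a bound on $\chi$ is also necessary for this chain, when arbitrary boxes and diagonal regularization are allowed.

We then prove $\chi=O(\log N)$ for Example B with linear elements on nested quasi-uniform meshes of convex domains in two and three dimensions. This holds for all $\beta\ge0$, although $K$ has full rank and its condition number is unbounded. For polynomially bounded data, the first sample costs $N^{3/2+o(1)}$ arithmetic operations and each further sample costs $N^{1+o(1)}$ (Theorem 6.3). Thus, after the burn-in, the bounds raise the cost of a sample by only a subpolynomial factor. The same counts hold for Example A, given a truncated singular value decomposition.

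Several ideas are borrowed. The chain is a two-block Gibbs sampler of the proximal type [21, 14, 15], and we claim no novelty for this template. Analyzing a measure through adaptive noisy observations is the method of stochastic localization [9, 6]. Poincaré inequalities with barrier weights were proved under additional convexity or monotonicity hypotheses in [17, 18]. The preconditioner combines the additive form of [3] with localized operator-dependent bases [24, 26]. The new ingredients are the vector Hardy inequality of Proposition 4.4 and the estimate of $\chi$ in Proposition 6.2.

Section 2 formulates the discrete problem, and Section 3 describes the chain. Section 4, the core of the article, proves the mixing estimate. Section 5 constructs a preconditioner that is uniform in $\lambda$, and Section 6 treats the examples. Standard facts, labeled (A1)–(A5), are stated in Appendix A.

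## 2. Notation and discrete problem formulation

We write $|u|_H^2=u^THu$. The symbol $\preceq$ is the order of symmetric matrices, and $\simeq$ means equivalence up to constants. Constants $c,C>0$ are absolute in Sections 3 and 4. Later they may depend on $\Omega$ and the regularity of the meshes. Operation counts are expected values in exact real arithmetic, with unit cost for uniform and normal variates.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a convex polygon or polyhedron, with a hierarchy of regularly refined, quasi-uniform simplicial meshes. On the finest mesh, let $h$ be the largest element diameter, $P_1,\dots,P_N$ the interior nodes, and $\varphi_i$ the linear nodal basis functions. Let $A$ and $M$ be the stiffness and mass matrices, and put

$$W=\operatorname{diag}\Big(\int\varphi_i\Big),\qquad \ell_i(p)=W_{ii}^{-1}\int\varphi_i\,p .$$

As in [8], $J_\beta(u)=\frac12|Ku-f|_W^2+\frac\beta2|u|_W^2$, where $K$ discretizes $\mathcal K$. The bounds are finite, with $\underline u_i<\overline u_i$. The size of the data is measured by

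$$\Theta=2+\gamma^{-1}\sup_{\underline u\le u\le\overline u}\big(|f|_W^2+(1+\beta+\|K\|_W^2)|u|_W^2\big).$$

Sections 3 and 4 use no finite element structure. After an affine change of each coordinate,

$$\pi(du)\propto e^{-J(u)}du\quad\text{on }\mathbb B=(0,1)^N,$$

where $J$ is a convex quadratic polynomial with Hessian $Q=F^TF$. For (1.2), $Q$ is diagonally congruent to $K^TWK+\beta W$, and $0\le J\le\Theta$ on $\mathbb B$.

The box has $2N$ *walls*, with slacks $s_i=u_i$ and $s_{N+i}=1-u_i$. We write $i(j)$ for the coordinate of wall $j$, and

$$w_i=u_i(1-u_i),\qquad |\nabla g|_*^2=\sum_iw_i^2(\partial_ig)^2 .$$

A distribution is *$R$-warm* if its density with respect to $\pi$ has $L^2(\pi)$ norm at most $R$.

Let $\chi=\chi(Q)$ be the least number such that, for every positive diagonal matrix $D$,

$$\operatorname{diag}(\sigma_i^{-2})\preceq\chi H,\qquad\text{where } H=Q+D,\quad \sigma_i^2=(H^{-1})_{ii}.\tag{2.1}$$

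Equivalently, $\chi$ is the supremum of the norms of the correlation matrices of $(Q+D)^{-1}$.

**Lemma 2.1.**

(a) *We have $1\le\chi\le N$. Positive diagonal congruence preserves $\chi$, and adding a nonnegative diagonal matrix does not increase it.*

(b) *If $Q'\preceq Q\preceq\kappa Q'$ with $\kappa\ge1$, then $\chi(Q)\le\kappa\chi(Q')$.*

(c) *If $Q$ has rank $k$, then $\chi(Q)\le2k+2$.*

*Proof.* Part (a) follows from the definition, since a correlation matrix has trace $N$. For (b), put $H'=Q'+D$. Then
$$H^{-1}\preceq H'^{-1}\preceq\chi(Q')\operatorname{diag}H'^{-1}\preceq\kappa\chi(Q')\operatorname{diag}H^{-1}.$$

For (c), write $D^{1/2}H^{-1}D^{1/2}=I-X$, where $0\preceq X\prec I$ and $\operatorname{tr}X\le k$. At most $2k$ indices have $X_{ii}>1/2$, so their block of the correlation matrix has norm at most $2k$. The complementary block has norm at most $2$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. ∎

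In particular, $\chi\le1+\|K\|_W^2/\beta$ for every $K$ when $\beta>0$.

## 3. Interior point sampling and linear systems

A primal-dual interior point method keeps the products $v_js_j$ of multipliers and slacks near a common value. The sampler makes these products random. Fix $L\ge8$, and define the probability density

$$p_L(z)\propto\max(z,1/2)^{-1}e^{-L^2(z-1)^2/2},\qquad z>0 .$$

It satisfies $p_L(z)\le2Le^{-L^2(z-1)^2/2}$, so it can be sampled by rejection at constant cost. For $v\in(0,\infty)^{2N}$ and $u\in\mathbb R^N$, put

$$J_v(u)=J(u)+\frac{L^2}2\sum_j(v_js_j(u)-1)^2,\qquad \omega_v(u)=\prod_j\min\big(1,2v_js_j(u)\big)_+ .$$

The Hessian of $J_v$ is $Q+D_\lambda$, where $D_\lambda=\operatorname{diag}(\lambda_i)$ and $\lambda_i=L^2(v_i^2+v_{N+i}^2)$.

**Algorithm 1:** *One step from $u\in\mathbb B$.*

1. Draw independent $z_j\sim p_L$ and set $v_j=z_j/s_j(u)$.
2. Draw independent standard normal vectors $\xi,\xi'$ and solve
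$$(Q+D_\lambda)\,\delta u=-\nabla J_v(u)+F^T\xi+D_\lambda^{1/2}\xi'.\tag{3.1}$$
3. Move to $u+\delta u$ with probability $\omega_v(u+\delta u)$. Otherwise stay at $u$.

The proposal $u+\delta u$ has the Gaussian law $\mathcal G_v\propto e^{-J_v}$ on $\mathbb R^N$. It is accepted with probability $a(v)=\int\omega_v\,d\mathcal G_v$. In the rest of this section $u\sim\pi$, and $v$ is given by step 1.

**Lemma 3.1.** *The conditional law of $u$ given $v$ is $\omega_v\mathcal G_v/a(v)$. Algorithm 1 is reversible with respect to $\pi$, and*
$$\mathbb E[1-a(v)]\le CNe^{-L^2/128}.$$

*Proof.* The joint density is proportional to
$$e^{-J}\prod_js_jp_L(v_js_j)\ \propto\ e^{-J_v}\,\omega_v\prod_jv_j^{-1}.$$
This proves the first claim. Given $v$, an accepted move is an independent draw from the conditional law, and the acceptance probability does not depend on $u$. Reversibility follows.

Let $S_v=\{u:v_js_j(u)\ge3/4\text{ for all }j\}$. By Markov's inequality, $\pi(S_v\mid v)\ge1/2$ except with probability
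$$2\,\mathbb P(\min_j z_j<3/4)\le CNe^{-L^2/32}.$$
Fix such a $v$ and write $\mathcal G_v(S_v)=\Phi(t)$, where $\Phi$ is the normal distribution function. We have $\omega_v=1$ within distance $L/4$ of $S_v$ in the norm $|\cdot|_{Q+D_\lambda}$. Hence (A4) gives
$$\Phi(t+L/4)\le a(v)\le2\Phi(t).$$
The ratio $\Phi(t+2)/\Phi(t)$ is decreasing and exceeds $2$ at $t=-1$. Therefore $t\ge-1$, and $1-a(v)\le\Phi(1-L/4)\le e^{-L^2/128}$. ∎

The *ideal chain* always draws from the conditional law. Its operator is $\mathcal Pg=\mathbb E[\,\mathbb E[g\mid v]\mid u]$.

**Lemma 3.2.** *For bounded measurable $g$, the function $\mathcal Pg$ is $C^1$, $|\nabla\mathcal Pg|_*$ is bounded, and*
$$\mathbb E|\nabla\mathcal Pg|_*^2\le CL^2(\operatorname{Var}g-\operatorname{Var}\mathcal Pg).$$

*Proof.* Let $\bar g(v)=\mathbb E[g\mid v]$. Regard $t_j=\log s_j$ as $2N$ free parameters of the law of $v$. As a function of $t$, the expectation of $\bar g$ is the convolution of a bounded function with a $W^{1,1}$ kernel. It is therefore $C^1$, and its derivative in $t_j$ is $\mathbb E[\bar g\zeta_j\mid u]$, where
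$$\zeta_j=\mathbf 1_{\{z_j<1/2\}}-L^2z_j(z_j-1).$$
The $\zeta_j$ are independent and centered, with variance at most $CL^2$. Also $w_i\partial_i=(1-u_i)\partial_{t_i}-u_i\partial_{t_{N+i}}$. Bessel's inequality now gives $|\nabla\mathcal Pg|_*^2\le CL^2\operatorname{Var}(\bar g\mid u)$. Finally,
$$\mathbb E\operatorname{Var}(\bar g\mid u)=\operatorname{Var}\bar g-\operatorname{Var}\mathcal Pg\le\operatorname{Var}g-\operatorname{Var}\mathcal Pg.\qquad∎$$

## 4. The mixing estimate

By Lemma 3.2, it remains to prove a Poincaré inequality for $|\nabla g|_*$. We derive it from a Hardy inequality for vector fields.

### 4.1. Design of the argument

For $V\in C_c^\infty(\mathbb B;\mathbb R^N)$ define

$$|V|_w^2=\sum_i\frac{V_i^2}{w_i^2},\qquad \mathcal E_i=\frac{|\nabla V_i|_*^2}{w_i^2},$$

$$Y=\mathbb E_\pi|V|_w^2,\qquad \mathcal B=\mathbb E_\pi\Big[\sum_i\mathcal E_i+V^TQV\Big].$$

We want to bound $Y$ by $\mathcal B$. A Hardy inequality is available at a wall that the measure actually reaches. The difficulty is that a wall may be shielded by other walls. We therefore make noisy observations of the walls that are reached, until none is left. At that point the conditional measure is close to a measure without walls, and most slacks are large. Condition (2.1) then controls the walls that were not observed. These observations belong to the proof only and are not part of Algorithm 1.

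For $\Lambda\ge\log(4N)$, set

$$\Gamma=\Gamma(\Lambda)=\exp\sqrt{\Lambda\log(2\chi\Lambda)} .$$

Since $\chi\le N$, we have $\log(2\chi\Lambda)\le2\Lambda$. Hence

$$2\chi\Lambda\le\Gamma^{3/2},\qquad\Gamma\le e^{3\Lambda/2}.\tag{4.1}$$

Multiplying $\Lambda$ by a constant replaces $\Gamma$ by at most a constant power of itself.

Fix $\delta\in(0,1/2]$ and let

$$\Lambda=\log(2N/\delta),\qquad\theta=\Gamma^{-20},\qquad\alpha=\theta^3 .$$

By decreasing $\delta$, we may assume that $\Lambda$ exceeds a large absolute constant. A quantity is *negligible* if it is at most $e^{-c\Lambda^2}$. The numbers $N$, $\chi$ and $1/\theta$ are at most $e^{30\Lambda}$, so their fixed powers preserve negligibility.

All conditional measures below have the form

$$\rho(du)\propto\exp\big(-\tfrac12u^THu+b^Tu\big)\prod_js_j^\alpha\,du\quad\text{on }\mathbb B,\tag{4.2}$$

with $H$ and $\sigma_i$ as in (2.1). Put $x_j=s_j/\sigma_{i(j)}$. We call wall $j$ *exposed* if

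$$\rho(x_j\le\theta^2)\ge\theta^3 .$$

### 4.2. Analysis

The first lemma is the Hardy inequality at an exposed wall.

**Lemma 4.1.** *If wall $j$ is exposed and $i=i(j)$, then $\rho(x_j>\Lambda)\le e^{-\Lambda^2/8}$, and*

$$\sigma_i^{-2}\int_{x_j\le\Lambda}V_i^2\,d\rho\le2\theta\int\frac{V_i^2}{w_i^2}\,d\rho+6\Lambda^2\theta^{-6}\int\mathcal E_i\,d\rho .$$

*Proof.* By (A3), $\mathbb E_\rho x_j\le1+\sqrt{6\log(1/\theta)}\le\Lambda/2$. A second use of (A3) gives the tail bound.

Let $m$ be the mean of $V_i$ on the convex set $\{x_j\le\Lambda\}$. The potential of $\rho$ has Hessian at least $\frac\alpha2\operatorname{diag}(w_k^{-2})$, and $w_i\le s_j$. By (A2),

$$\int_{x_j\le\Lambda}(V_i-m)^2d\rho\le X:=\frac{2\Lambda^2\sigma_i^2}{\alpha}\int\mathcal E_i\,d\rho .$$

Integrating $m^2\le2V_i^2+2(V_i-m)^2$ over $\{x_j\le\theta^2\}$ gives

$$\theta^3m^2\le2\theta^4\sigma_i^2\int\frac{V_i^2}{w_i^2}\,d\rho+2X .$$

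The claim follows from $\int_{x_j\le\Lambda}V_i^2d\rho\le m^2+X$. ∎

The next lemma bounds the force exerted by a wall that is not exposed.

**Lemma 4.2.** *Let $x>0$ have density $x^\alpha q(x)$, with $q$ log-concave and $0<\alpha\le1$. If $\mathbb P(x\le l)<1/5$, then*
$$\alpha\,\mathbb E[x^{-1};x\le l/2]\le6\,\mathbb P(x\le l)/l .$$

*Proof.* Suppose $q(t_1)<q(t_0)/e$ for some $0<t_0<t_1\le l$, and put $b=t_1-t_0$. Log-concavity gives $q\ge q(t_1)$ on $[t_0,t_1]$, and $q(t_1+y)\le q(t_1)e^{-y/b}$ for $y>0$. So the mass of $[t_0,t_1]$ is at least $q(t_1)t_1^\alpha b/2$. The mass beyond $t_1$ is at most
$$q(t_1)t_1^\alpha\int_0^\infty(1+y/b)e^{-y/b}dy=2q(t_1)t_1^\alpha b.$$
This contradicts the hypothesis.

Hence $\sup_{(0,l/2]}q\le e\inf_{[l/2,l]}q$. The left side of the claim is at most $(l/2)^\alpha\sup_{(0,l/2]}q$, which is at most $2e\,\mathbb P(x\le l)/l$. ∎

**Lemma 4.3.** *If no wall is exposed, then*

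$$\sum_j\rho(x_j\le1)\le\theta^{1/4}\sum_j\rho(x_j\le2\Lambda)+e^{-3\Lambda}.$$

*Proof.* Call $j$ *near* if $\mathbb E_\rho x_j\le\Lambda$, and *far* otherwise. By Markov's inequality, the number $n$ of near walls is at most $2\sum_j\rho(x_j\le2\Lambda)$. For a far wall, $\rho(x_j\le2)$ is negligible by (A3). It thus suffices to prove, for $n\ge1$, that

$$\sum_{j\text{ near}}\rho(x_j\le1)\le\theta^{1/4}n/2.\tag{4.3}$$

The $x_j$ are affine functions on $\mathbb R^N$, and (2.1) gives

$$\sum_j(x_j(u)-x_j(u'))^2\le2\chi|u-u'|_H^2.\tag{4.4}$$

*Step 1: removing the walls.* Define the convex functions

$$\psi_0(x)=\begin{cases}\alpha(1-x),&x\le1,\\-\alpha\log x,&x\ge1,\end{cases}\qquad
\psi(x)=\begin{cases}+\infty,&x\le0,\\\alpha(x-1-\log x),&0<x\le1,\\0,&x\ge1.\end{cases}$$

Let $\nu\propto e^{-U}$ on $\mathbb R^N$, where $U=\frac12u^THu-b^Tu+\sum_j\psi_0(x_j)$. Then $\rho\propto e^{-\sum\psi(x_j)}\nu$. Since $0\le\psi_0''\le\alpha$ and $2\alpha\chi\le1$, (4.4) gives

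$$H\preceq\nabla^2U\preceq2H.\tag{4.5}$$

By (A1), the function
$$\Psi(t)=-\log\int e^{-\sum_j\psi(x_j+t_j)}d\nu$$
is convex. It is $C^1$ near $0$, because $e^{-\psi}$ is absolutely continuous with integrable derivative. Its derivatives are $\partial_j\Psi(0)=-\phi_j$, where
$$0\le\phi_j=-\mathbb E_\rho\psi'(x_j)\le\alpha\,\mathbb E_\rho[x_j^{-1};x_j\le1].$$

*Step 2: the forces are small.* By (A1), the law of $x_j$ under $\rho$ has the form required in Lemma 4.2. The choice $l=\theta^2$ gives $\phi_j\le6\theta+2\alpha/\theta^2=8\theta$. The choice $l=2$ shows that $\phi_j$ is negligible for far walls. Hence
$$\sum_j\phi_j\le9\theta n,\qquad\sum_j\phi_j^2\le72\theta^2n .$$

*Step 3: $\rho$ is close to $\nu$.* Since $\psi\ge0$, the relative entropy of $\rho$ with respect to $\nu$ is at most $\Psi(0)$. By (A3) and (4.4), there is a coupling of $u\sim\rho$ and $u'\sim\nu$ with

$$\Delta:=\mathbb E\sum_j(x_j(u)-x_j(u'))^2\le4\chi\Psi(0).$$

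Take $t_j=(\Lambda-\mathbb E_\nu x_j)_+$. By (A3), the $\nu$-probability that some $x_j+t_j<1$ is negligible, and therefore so is $\Psi(t)$. Since $\mathbb E_\rho x_j>0$, we have $t_j\le\Lambda+|\mathbb E_\rho x_j-\mathbb E_\nu x_j|$. By convexity,

$$\Psi(0)\le\Psi(t)+\sum_j\phi_jt_j\le10\Lambda\theta n+9\theta\sqrt{n\Delta}.$$

As $\chi\theta\le1$, the last two displays yield $\Delta\le C\chi\Lambda\theta n$.

*Step 4: counting.* In the coupling, $x_j(u)>0$. Therefore $\sum_j\nu(x_j\le-1)\le\Delta$.

Let $i=i(j)$ and $y=\pm3H^{-1}e_i/\sigma_i$, with the sign for which translation by $y$ increases $x_j$ by $3$. Then $|y|_H=3$, and (4.5) gives $\nu(u+y)^2\le e^{18}\nu(u)\nu(u+2y)$ for the density of $\nu$. By the Cauchy–Schwarz inequality,
$$\nu(x_j\le2)=\int_{x_j\le-1}\nu(u+y)\,du\le e^9\,\nu(x_j\le-1)^{1/2}.$$
Also $\rho(x_j\le1)\le\nu(x_j\le2)+\mathbb E(x_j(u)-x_j(u'))^2$. Summing over the near walls,

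$$\sum_{j\text{ near}}\rho(x_j\le1)\le e^9\sqrt{n\Delta}+\Delta\le C\sqrt{\chi\Lambda\theta}\;n .$$

By (4.1), this implies (4.3). ∎

**Proposition 4.4.** *There is a function $r:\mathbb B\to[0,1]$ with $\mathbb E_\pi r\le\delta$ such that every $V\in C_c^\infty(\mathbb B;\mathbb R^N)$ satisfies*

$$Y\le\Gamma^C\mathcal B+2\,\mathbb E_\pi[r|V|_w^2].$$

*Proof.* Draw $u\sim\pi$. To *measure* coordinate $i$ with precision $\lambda$ is to observe $u_i+\lambda^{-1/2}\xi$, with a fresh standard normal $\xi$. By Bayes' rule this adds $\lambda$ to $H_{ii}$ in the conditional law of $u$, even when $i$ and $\lambda$ depend on earlier observations.

*Preliminary observations.* For each wall, observe $g_j=\xi_j/s_j$, where the $\xi_j$ are independent Gamma variables of shape $\alpha$ and rate $1$. The likelihood is proportional to $\prod_js_j^\alpha e^{-g_js_j}$.

Next, put $a=e^{-2\Lambda}$ and let $m_i$ be the product of the $\pi$-medians of $u_i$ and $1-u_i$. Measure each coordinate with precision $\lambda_i^0=\theta a^4/m_i^2$. From now on the conditional law has the form (4.2).

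By (A1), the function $t\mapsto-\log\pi(s_j>t)$ is convex, and it vanishes at $0$. So $s_j$ is within a factor $1/a$ of its median, except with probability $2a$. Consequently, except with probability $4Na$,

$$\theta a^8\le\lambda_i^0w_i^2\le\theta\qquad\text{for all }i.\tag{4.6}$$

*Rounds.* Let $k_*=\lceil12\Lambda/\log(1/\theta)\rceil$ and $m_*=\lceil\Lambda^2\rceil$. Perform $k_*$ rounds, each with two parts. The quantities $\sigma_i$ and $x_j$ always refer to the current conditional law.

(a) While an exposed wall exists, select the first one and measure its coordinate $i$ with precision $\sigma_i^{-2}$. This halves $\sigma_i^2$. If that coordinate has already been selected $m_*$ times, counting all rounds, abort instead of measuring.

(b) Measure all coordinates simultaneously, with precisions $4\Lambda^2\sigma_i^{-2}$.

Let $\mathcal A$ be the event that the following three conditions hold:

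1. Inequality (4.6) is satisfied.
2. Every selected wall has $x_j\le\Lambda$ at the time of selection.
3. The process does not abort, and it ends with $x_j>2\Lambda$ for all $j$.

*The probability of $\mathcal A$.* By Lemma 4.1, condition 2 fails with probability at most $(Nm_*+1)e^{-\Lambda^2/8}$. Conditions 1 and 2 exclude an abort. Indeed, at that moment we would have
$$w_i^2\le\Lambda^2\sigma_i^2\le\Lambda^22^{-m_*}/\lambda_i^0\le\Lambda^22^{-m_*}\theta^{-1}a^{-8}w_i^2<w_i^2 .$$

Let $\mathcal N_k$ be the number of walls with $x_j\le2\Lambda$ after round $k$, with $\mathcal N_k=0$ after an abort. Every $x_j$ is nondecreasing during the process, and part (b) multiplies it by at least $2\Lambda$. Lemma 4.3, applied at the end of part (a), therefore gives
$$\mathbb E\mathcal N_k\le\theta^{1/4}\,\mathbb E\mathcal N_{k-1}+e^{-3\Lambda}.$$
Hence $\mathbb E\mathcal N_{k_*}\le(2N+2)e^{-3\Lambda}$. Adding the three failure probabilities gives $\mathbb P(\mathcal A^c)\le2Ne^{-\Lambda}=\delta$. Define $r(u)=\mathbb P(\mathcal A^c\mid u)$.

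*The estimate on $\mathcal A$.* Let $D^a$ be the diagonal matrix of all precisions added in parts (a). By (2.1), each part (b) multiplies $H$ by at most $5\chi\Lambda^2$ in the matrix order. On $\mathcal A$ the final values satisfy $w_i\ge\sigma_i$, so another use of (2.1) gives

$$|V|_w^2\le\chi\,V^THV\le\Xi\,\big(V^TQV+\theta|V|_w^2+V^TD^aV\big),\qquad\Xi=\chi(5\chi\Lambda^2)^{k_*}.$$

For each $i$ and each $m\le m_*$, condition on the observations made before the $m$th selection of coordinate $i$, if it occurs. Apply Lemma 4.1 and take expectations. Summing over $i$ and $m$,

$$\mathbb E[\mathbf 1_{\mathcal A}V^TD^aV]\le m_*\big(2\theta Y+6\Lambda^2\theta^{-6}\mathcal B\big).$$

Therefore

$$Y\le3m_*\Xi\theta\,Y+7m_*\Xi\Lambda^2\theta^{-6}\mathcal B+\mathbb E_\pi[r|V|_w^2].$$

By (4.1) and the definition of $k_*$,
$$\log\Xi\le3(k_*+1)\log(2\chi\Lambda)\le3\Big(\frac{0.6\,\Lambda}{\log\Gamma}+2\Big)\log(2\chi\Lambda)\le11\log\Gamma .$$
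Also $6m_*\le\Gamma^6$. Thus $3m_*\Xi\theta\le1/2$, and the first term can be absorbed on the left. ∎

**Theorem 4.5.** *Let $0<\delta\le1/2$ and $\Gamma=\Gamma(\log(2N/\delta))$. Every $C^1$ function $g:\mathbb B\to[0,1]$ with bounded $|\nabla g|_*$ satisfies*

$$\operatorname{Var}_\pi g\le\Gamma^C\,\mathbb E_\pi|\nabla g|_*^2+\delta .$$

*Proof.* Use the coordinates $y_i=\log(u_i/(1-u_i))$, in which $|\nabla g|_*=|\nabla_yg|$. The generator of the form $\mathbb E_\pi|\nabla_yg|^2$ is
$$\mathcal L=\Delta_y+\sum_i(1-2u_i-w_i\partial_iJ)\,\partial_{y_i}.$$
Its drift is smooth and bounded.

First let $g$ be smooth and compactly supported, with $|g|\le1$, and take $V_i=w_i^2\partial_ig$. Then $Y=\mathbb E|\nabla_yg|^2$ and $\mathcal Lg=\operatorname{div}V-V\cdot\nabla J$. Two integrations by parts give

$$\mathbb E(\mathcal Lg)^2=\mathbb E\Big[\sum_{i,k}\partial_kV_i\,\partial_iV_k+V^TQV\Big]=\mathcal B,$$

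where we used $\partial_kV_i\,\partial_iV_k=(w_k\partial_kV_i/w_i)^2$. Moreover,
$$\partial_{y_k}\partial_{y_i}g=w_k\partial_kV_i/w_i-\delta_{ik}(1-2u_i)V_i/w_i ,$$
so the Hessian $\nabla_y^2g$ has $L^2$ norm at most $\sqrt{\mathcal B}+\sqrt Y$. The identity

$$\mathbb E|\nabla_yg|^4=-\mathbb E\,g\big(|\nabla_yg|^2\mathcal Lg+2\nabla_y^2g[\nabla_yg,\nabla_yg]\big)$$

now gives $(\mathbb E|\nabla_yg|^4)^{1/2}\le4\sqrt{\mathcal B+Y}$.

Apply Proposition 4.4 with $\delta'=c\delta/N^2$ in place of $\delta$. Its last term is at most $8\sqrt{\delta'(\mathcal B+Y)}\le\frac12(\mathcal B+Y)+32\delta'$. With $\tau=\Gamma^C$ we obtain

$$\mathbb E|\nabla_yg|^2\le\tau\,\mathbb E(\mathcal Lg)^2+64\delta'.\tag{4.7}$$

Because the drift is bounded, multiplication by cutoffs $\zeta(y/n)$ extends (4.7) to all smooth $g$ in the domain of $\mathcal L$ with $|g|\le1$.

Now let $g$ be as in the statement. If $\tau\ge16N$, the theorem follows from (A5), so assume $\tau<16N$. Put $g_t=e^{t\mathcal L}g$ and $Y(t)=\mathbb E|\nabla_yg_t|^2$. For $t>0$ the function $g_t$ is smooth, lies in the domain of $\mathcal L$, and takes values in $[0,1]$. Since $Y'=-2\mathbb E(\mathcal Lg_t)^2$, (4.7) gives
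$$Y(t)\le e^{-2t/\tau}Y(0)+64\delta'.$$
With $t_0=\frac\tau2\log(16N)$, another use of (A5) yields

$$\operatorname{Var}g=2\int_0^{t_0}Y\,dt+\operatorname{Var}g_{t_0}\le2\int_0^{t_0}Y\,dt+16N\,Y(t_0)\le(\tau+1)Y(0)+CN^2\delta'.\qquad∎$$

**Theorem 4.6.** *There are absolute constants $C_0,C$ with the following property. Let $J$ be any convex quadratic polynomial, let $R\ge1$ and $0<\varepsilon\le1/2$, and put $\Lambda=\log(2NR/\varepsilon)$. Run Algorithm 1 with $L=C_0\sqrt\Lambda$ from an $R$-warm start. After*

$$n\ge\exp\Big(C\sqrt{\Lambda\log(2\chi\Lambda)}\Big)$$

*steps, its distribution is within $\varepsilon$ of $\pi$ in total variation.*

*Proof.* Take $\delta=\varepsilon^2/(8R^2)$. For $0\le g\le1$, Lemma 3.2 and Theorem 4.5 give
$$\operatorname{Var}\mathcal Pg\le\kappa(\operatorname{Var}g-\operatorname{Var}\mathcal Pg)+\delta,\qquad\kappa=L^2\,\Gamma(\Lambda)^{C_1},$$
with $C_1$ independent of $C_0$. Equivalently, $\operatorname{Var}\mathcal Pg-\delta\le\frac\kappa{1+\kappa}(\operatorname{Var}g-\delta)$.

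For $n_0=\lceil(1+\kappa)\log(1/\delta)\rceil$ we obtain $\operatorname{Var}\mathcal P^{n_0}g\le2\delta$. By the Cauchy–Schwarz inequality, the ideal chain is then within $R\sqrt{2\delta}=\varepsilon/2$ of $\pi$.

The ideal chain remains $R$-warm, and it can be coupled with Algorithm 1 until the first rejection. By Lemma 3.1, the two separate within $n_0$ steps with probability at most $Cn_0R\sqrt Ne^{-L^2/256}$. By (4.1), this is at most $\varepsilon/2$ when $C_0$ is large. Further steps do not increase the distance, since $\pi$ is invariant. ∎

The theorem also applies to $\pi$ conditioned on any event of probability at least $\varepsilon$, with $R=\varepsilon^{-1/2}$. Consequently, in a stationary run, events determined by states $n$ steps apart have covariance at most $\varepsilon$ in absolute value.

A warm start is obtained by the standard annealing schedule of [23].

**Corollary 4.7.** *Suppose that $0\le J\le\Theta$ on $\mathbb B$, with $\Theta\ge2$. Starting from the uniform distribution, accuracy $\varepsilon$ is reached in $m=O(\sqrt N\log\Theta)$ phases. Each phase is an instance of Theorem 4.6 with the same $\chi$, with $R=e$, and with accuracy $\varepsilon/m$.*

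*Proof.* Let $\pi_t=e^{-tJ}/Z(t)$. The uniform distribution is $e$-warm for $\pi_{1/\Theta}$. By (A1), the function $t^NZ(t)=\int_{t\mathbb B}e^{-tJ(x/t)}dx$ is log-concave. Hence for $t'=(1+a)t$ with $0\le a\le1/(2\sqrt N)$,

$$\int\Big(\frac{d\pi_t}{d\pi_{t'}}\Big)^2d\pi_{t'}=\frac{Z(2t-t')Z(t')}{Z(t)^2}\le(1-a^2)^{-N}\le2 .$$

Increase $t$ in this way from $1/\Theta$ to $1$. Markov kernels contract total variation, so the errors of the phases add. ∎

The dependence on $\chi$ cannot be removed.

**Proposition 4.8.** *For every $Q\succeq0$ there are a positive diagonal $D$, a box, and a $2$-warm start with the following property. For $J=\frac12u^T(Q+D)u$ and any $L\ge C\sqrt{\log 2N}$, Algorithm 1 needs at least $c\chi(Q)$ steps to come within total variation distance $c$ of $\pi$.*

*Proof.* Choose $D$, and scale the coordinates, so that $(Q+D)^{-1}$ has unit diagonal and a unit eigenvector $y$ with eigenvalue at least $\chi/2$. Take the box $(-b,b)^N$ with $b=C\sqrt{\log2N}$, so that its Gaussian measure is at least $0.99$.

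Let $g$ be $y^Tu/\sqrt\chi$ truncated to $[-1,1]$. Then $\mathbb E_\pi g=0$ and $\mathbb E_\pi g^2\ge c$. Except with probability $1/N\le1/\chi$, all $z_j\ge1/2$ and hence all $v_j\ge1/(4b)$. For such $v$, (A3) gives $\operatorname{Var}(g\mid v)\le16b^2/(L^2\chi)$.

The operator $\widetilde{\mathcal P}$ of Algorithm 1 therefore satisfies
$$\langle g,(I-\widetilde{\mathcal P})g\rangle\le\mathbb E\operatorname{Var}(g\mid v)\le C/\chi.$$
By reversibility, $\langle g,\widetilde{\mathcal P}^ng\rangle\ge c-Cn/\chi$. The left side is the mean of $g$ after $n$ steps from $(1+g)\pi$. ∎

## 5. The multigrid preconditioner

In Example B, $K=-A^{-1}M$. Put $G=K^TWK$. The diagonal in (3.1) is random and rough, so the estimate of [8], which depends on two derivatives of $\lambda^{-1/2}$, gives no uniform bound. We construct a preconditioner for $G+D$ that needs no smoothness.

Rescale lengths so that $h=1$. Then $M\simeq W\simeq I$. Put

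$$\bar M=W^{-1}M,\qquad Z=A\bar M^{-1},\qquad B=Z^TZ .$$

We have $W^{-1}GW^{-1}\simeq B^{-1}$ and $cN^{-2}I\preceq B\preceq CI$. It thus suffices to precondition $B^{-1}+D$, and we may assume $D\succeq I$. For $t\ge1$, define
$$B_t=B+D^{-1}+t^{-4}I .$$

For $a\ge1$, group the nodes into aggregates by a lattice of cubes of side $a$. Let $\Pi_a$ be the orthogonal projector onto the vectors that are constant on each aggregate. For $a<1$ the aggregates are single nodes.

**Lemma 5.1.** *Uniformly in $D$,*

$$t^{-4}(I-\Pi_a)\preceq C(a/t)^2B_t,\qquad |(B_t^{-1})_{ij}|\le Ct^4e^{-c|P_i-P_j|/t}.$$

*Proof.* Write $q=\bar Mp$, and identify $p$ with a finite element function extended by zero. Then $q_i=\ell_i(p)$ and
$$\|\nabla p\|^2=p^TAp\le C|q|\,|Zq|.\tag{5.1}$$
The Poincaré inequality on enlarged cubes gives $|q-\Pi_aq|^2\le Ca^2\|\nabla p\|^2$. With (5.1), this proves the first estimate.

For the second we use the Combes–Thomas argument [7]. Let $\bar P_i=\ell_i(x)$ be the centroid of $\varphi_i$. For small $\xi\in\mathbb R^d$, put
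$$E=\operatorname{diag}(e^{\xi\cdot P_i}),\quad\bar E=\operatorname{diag}(e^{\xi\cdot\bar P_i}),\quad A_\xi=EAE^{-1},\quad\bar M_\xi=\bar E\bar ME^{-1}.$$
When boundary nodes are included in the sums, $\sum_jA_{ij}(P_i-P_j)=0$ and $\sum_j\bar M_{ij}(\bar P_i-P_j)=0$. Expanding the exponentials therefore gives
$$|(A_\xi-A)p|+|(\bar M_\xi-\bar M)p|\le C\big(|\xi|\,\|\nabla p\|+|\xi|^2|p|\big).$$

Let $Z_\xi=A_\xi\bar M_\xi^{-1}$. Then $(Z_\xi-Z)q=(A_\xi-A)p+Z_\xi(\bar M-\bar M_\xi)p$ and $\|Z_\xi\|\le C$. By (5.1),
$$|(Z_\xi-Z)q|\le\tfrac14|Zq|+C|\xi|^2|q| .$$
It follows that $q^T\bar EB\bar E^{-1}q=(Z_{-\xi}q)^TZ_\xi q\ge-C|\xi|^4|q|^2$.

The diagonal terms of $B_t$ commute with $\bar E$. For $|\xi|=c/t$, the symmetric part of $\bar EB_t\bar E^{-1}$ is therefore at least $t^{-4}/2$. Hence $\|\bar EB_t^{-1}\bar E^{-1}\|\le2t^4$. Now choose $\xi$ in the direction of $\bar P_i-\bar P_j$. ∎

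**Theorem 5.2.** *For every nonnegative diagonal $D$, a symmetric matrix $S\simeq(G+D)^{-1}$ can be set up and applied in $O(N\log^CN)$ operations. The constants are independent of $D$.*

*Proof.* Let $t_k=2^k$ for $0\le k\le m_0=O(\log N)$, where $m_0\ge1$ is chosen so that $t_{m_0}^{-4}I\preceq B$. Let $a_k=ct_k/\sqrt{m_0}$. Let the columns of $U_k$ be the normalized indicators of the corresponding aggregates, and set

$$C_k=B_{t_k}^{-1},\qquad\Psi_k=t_k^{-2}C_kU_k,\qquad S_m=I+\sum_{k<m}\Psi_k\Psi_k^T .$$

The $C_k$ commute. The resolvent identity and Lemma 5.1, with $c$ small, give

$$\tfrac{15}{16}t_k^{-4}C_k^2\preceq C_{k+1}-C_k\preceq15t_k^{-4}C_k^2,\qquad0\preceq t_k^{-4}C_k^2-\Psi_k\Psi_k^T\preceq\frac{C_k}{30m_0}.$$

Sum over $k<m$, using $C_0\simeq I$ and $C_k\preceq C_m$. This yields $S_m\simeq C_m$, uniformly in $m$.

All these matrices have polynomially bounded norm, and $C_m\succeq cI$. The equivalence therefore survives errors $N^{-C}$ in the entries of $\Psi_k$. By Lemma 5.1, each column may be truncated at distance $Ct_k\log N$ from its aggregate. Each node then lies in polylogarithmically many column supports.

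Construct the levels in increasing order. Compute each column of $\Psi_m$ to accuracy $N^{-C}$ by $O(\log N)$ Richardson steps for $B_{t_m}$, preconditioned with $S_m$, and then truncate it. In applying $B$, replace $\bar M^{-1}$ by a polynomial in $\bar M$ of degree $O(\log N)$, with error $N^{-C}$. Each step enlarges the support by $O(t_m\log N)$ and costs polylogarithmic work per node of the support. Each node is involved in polylogarithmically many of these solves, so a level costs $O(N\log^CN)$. Errors do not accumulate between levels, because earlier levels enter only as a preconditioner.

Finally, $S_{m_0}\simeq(B+D^{-1})^{-1}$. A fixed number $O(\log N)$ of Richardson steps defines a symmetric $X$ with $\|X-(B+D^{-1})^{-1}\|\le N^{-C}$. Since
$$(B^{-1}+D)^{-1}=D^{-1}-D^{-1}(B+D^{-1})^{-1}D^{-1}\succeq cN^{-2}D^{-1},$$
the matrix $D^{-1}-D^{-1}XD^{-1}$ is equivalent to $(B^{-1}+D)^{-1}$. ∎

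## 6. Applications

### 6.1. Time reversal for a parabolic equation

Let $K$ be the time-$T$ solution operator of the Galerkin semidiscretization of a uniformly parabolic equation with bounded coefficients. By Gårding's inequality and the min-max principle, the $l$th eigenvalue of the symmetric part of the spatial operator is at least $cl^{2/d}-C$. By Liouville's formula, the product of the $k$ largest singular values of $K$ in $L^2$ is at most $\exp(-T\sum_{l\le k}(cl^{2/d}-C))$. The $k$th singular value is therefore at most $C\exp(-ck^{2/d})$, with constants depending on $T$ and the coefficients.

**Corollary 6.1.** *For this $K$, suppose that $R,1/\varepsilon,\Theta\le N^p$ for a fixed $p$, and that the leading $C_p\log^{d/2}N$ singular triples in the $W$-inner product are given. For every $\beta\ge0$, a sample within total variation distance $\varepsilon$ of (1.2) costs $N^{1+o(1)}$ operations from an $R$-warm start, and $N^{3/2+o(1)}$ operations without one.*

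*Proof.* Truncating $K$ to rank $k=\lceil C_p\log^{d/2}N\rceil$ changes $J$ by at most $\varepsilon/10$ on the box. This changes $\pi$ by at most $\varepsilon/2$ in total variation, and $R$ by at most a factor $2$. The truncated problem has $\chi\le2k+2$ by Lemma 2.1. The Woodbury formula solves (3.1) in $O(Nk^2)$ operations. Apply Theorem 4.6 and Corollary 4.7. ∎

### 6.2. The elliptic problem

In Example B the singular values decay only algebraically, so truncation does not help when $\beta$ is small. We bound $\chi$ by a stopping-radius argument of the kind used in Sobolev extension theory [11].

**Proposition 6.2.** *Let $\kappa=\log(2+1/h)$ if $d=2$, and $\kappa=1$ if $d=3$. Then $\chi(G)\le C\kappa$.*

*Proof.* Let $X=H^2(\Omega)\cap H_0^1(\Omega)$ and $\ell=(\ell_i):X\to\mathbb R^N$. By scaling from a reference element, there are smooth functions $\psi_i$, each supported in one element at $P_i$, with $\ell_j(\psi_i)=\delta_{ij}$ and $\|\psi_i\|_X^2\le Ch^{d-4}$.

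*Reduction.* Let $\mathcal K_h$ be the finite element operator represented by $K$. Convexity of $\Omega$ gives $\|\mathcal Ku\|\simeq\|u\|_{X^*}$ and $\|(\mathcal K-\mathcal K_h)u\|\le Ch^2\|u\|$ [5]. For a finite element function $u$, the inverse inequality gives $h^2\|u\|\le C\|\mathcal K_hu\|$. Testing with $\sum_iu_i\psi_i$ gives $h^2\|u\|\le C\|u\|_{X^*}$. Hence $\|\mathcal K_hu\|\simeq\|u\|_{X^*}$, that is, $G\simeq W\ell\ell^*W$.

By Lemma 2.1, it suffices to consider $\ell\ell^*$. Fix $D$, put $m_j=1/D_{jj}$, and define

$$E(g)=g^T(\ell\ell^*+D)^{-1}g=\min_{p\in X}\Big(\|p\|_X^2+\sum_jm_j(g_j-\ell_j(p))^2\Big).$$

We must show that $E(g)\le C\kappa\sum_ig_i^2E(e_i)$.

*The diagonal entries.* Let $r_i$ be the largest $r\le\operatorname{dist}(P_i,\partial\Omega)$ such that

$$r^{4-d}\sum_{0<|P_j-P_i|<r}m_j\le1.\tag{6.1}$$

Then $r_i\ge ch$. For $r\ge ch$ and $|x-y|\le Cr$, extension to $\mathbb R^d$ and Fourier inversion give

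$$|p(x)-p(y)|^2\le C\|p\|_X^2\int\frac{\min(1,r^2|\xi|^2)}{(1+|\xi|^2)^2}\,d\xi\le C\kappa r^{4-d}\|p\|_X^2 .$$

If $r_i$ is the distance to the boundary, compare $\ell_i(p)$ with the zero boundary value. Otherwise the nodes with $0<|P_j-P_i|\le r_i$ have total weight at least $r_i^{d-4}$, and we compare $\ell_i(p)$ with the smallest $|\ell_j(p)|$ among them. In both cases,

$$\ell_i(p)^2\le C\kappa r_i^{4-d}\Big(\|p\|_X^2+\sum_{j\ne i}m_j\ell_j(p)^2\Big).$$

Distinguishing the cases $\ell_i(p)\le1/2$ and $\ell_i(p)>1/2$, we obtain

$$E(e_i)\ge c\kappa^{-1}\min(m_i,r_i^{d-4}).\tag{6.2}$$

*The quadratic form.* Call $i$ *heavy* if $m_i>r_i^{d-4}$, and *light* otherwise. At the cost of a factor $2$, we may assume that $g$ is supported on one of these classes. For light support, take $p=0$ and use (6.2).

If $i\ne j$ are heavy and $r_i\ge r_j$, then $m_jr_i^{4-d}>1$, so (6.1) forces $|P_i-P_j|\ge r_i$. The open balls of radius $r_i/2$ about the heavy nodes are therefore disjoint.

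For heavy $i$ with $r_i\le8h$, let $p_i=\psi_i$. For the other heavy $i$, let $p_i$ be a smooth cutoff with values in $[0,1]$, equal to $1$ within distance $r_i/8$ of $P_i$ and to $0$ beyond distance $r_i/4$. In both cases $\|p_i\|_X^2\le Cr_i^{d-4}$ and $\ell_i(p_i)=1$. Moreover $|\ell_j(p_i)|\le1$, and $\ell_j(p_i)=0$ unless $|P_j-P_i|<r_i/2$.

The supports of the $p_i$ have bounded overlap. For $g$ with heavy support, the choice $p=\sum_ig_ip_i$ and (6.1) give $E(g)\le C\sum_ig_i^2r_i^{d-4}$. Now apply (6.2). ∎

**Theorem 6.3.** *Consider Example B with the domains and discretization of Section 2. Let $\beta\ge0$, $\gamma>0$, the data and the finite bounds be arbitrary. Suppose that $R,1/\varepsilon\le N^p$ for a fixed $p$.*

(a) *From an $R$-warm start, Algorithm 1, with $L$ as in Theorem 4.6, is within total variation distance $\varepsilon$ of (1.2) after*
$$\exp\big(C\sqrt{\log N\log\log N}\big)$$
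*steps. The constant depends only on $p$, $\Omega$ and the mesh regularity.*

(b) *From an $R$-warm start, a sample of this accuracy can be computed in $N^{1+o(1)}\log^2\Theta$ operations.*

(c) *If also $\log\Theta\le N^p$, it can be computed without a warm start in $N^{3/2+o(1)}\log^3\Theta$ operations.*

*Proof.* Part (a) follows from Lemma 2.1, Proposition 6.2 and Theorem 4.6.

For (b), let $\eta=(N\Theta)^{-C}$ with $C$ large. Replace $A^{-1}$ throughout by a fixed number $O(\log(1/\eta))$ of symmetric multigrid cycles [5]. This gives a linear operator $\widetilde K$ with $|(\widetilde K-K)u|_W\le\eta|Ku|_W$. Both $\widetilde K$ and its transpose can be applied in $O(N\log(1/\eta))$ operations. The function $J$ changes by $O(\eta\Theta)$ on the box, so the posterior density changes by a factor $1+O(\eta\Theta)$. By spectral equivalence, Proposition 6.2 and Theorem 5.2 remain valid for $\widetilde K$.

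Solve (3.1) by a fixed number $O(\log(1/\eta))$ of Richardson steps with the preconditioner of Theorem 5.2. This replaces $\delta u$ by $(I-E)\delta u$, where $\|E\|_H\le\eta$ and $H=Q+D_\lambda$. Given $u$ and $v$, the exact increment is Gaussian with covariance $H^{-1}$. Since $J_v\ge0$ on $\mathbb R^N$, its mean $m$ satisfies
$$|m|_H^2\le2J_v(u)\le C\Theta+L^2\sum_j(z_j-1)^2 .$$
The relative entropy between the two Gaussian increments is at most $C\eta^2(N+|m|_H^2)$. By Pinsker's inequality, each step changes by at most $C\eta\sqrt{N+\Theta}$ in total variation. Over all steps, these errors sum to less than $\varepsilon/4$.

Each step costs $O(N\log^CN\log^2\Theta)$ operations. Running the chain to accuracy $\varepsilon/2$ proves (b). Part (c) follows in the same way from Corollary 4.7. ∎

These estimates are asymptotic. The constant in the exponent of Theorem 4.6 is large, and we report no numerical experiments. We have not shown that the step count is polylogarithmic, nor that the first sample can be produced in almost linear time.

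## Appendix A. Some facts about log-concave measures

**(A1)** *Prékopa's theorem* (see [4]). Integrating a log-concave function over some of its variables gives a log-concave function.

**(A2)** *The Brascamp–Lieb inequality* [4]. Let $\nu\propto e^{-U}$ on an open convex set, with $U\in C^2$ and $\nabla^2U\succ0$. Then $\operatorname{Var}_\nu g\le\mathbb E_\nu[\nabla g^T(\nabla^2U)^{-1}\nabla g]$.

**(A3)** *Strong log-concavity* [2, 25]. Let $\nu\propto e^{-U}$, where $U-\frac12|u|_H^2$ is convex, possibly with infinite values, and $H\succ0$. Then:

- $\operatorname{Var}_\nu g\le\mathbb E_\nu|\nabla g|_{H^{-1}}^2$.
- $\nu\big(a^T(u-\mathbb E_\nu u)\ge t|a|_{H^{-1}}\big)\le e^{-t^2/2}$ for $a\ne0$ and $t\ge0$.
- Every probability measure $\rho$ has a coupling with $\nu$ such that $\mathbb E|u-u'|_H^2\le2\,\mathrm{KL}(\rho\|\nu)$.

**(A4)** *Gaussian isoperimetry* [2]. If a set has measure $\Phi(t)$ under a Gaussian with precision $H$, then its $r$-neighborhood in $|\cdot|_H$ has measure at least $\Phi(t+r)$.

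**(A5)** *Every log-concave probability density $\pi$ on $\mathbb B$ satisfies $\operatorname{Var}_\pi g\le16N\,\mathbb E_\pi|\nabla g|_*^2$.*

Indeed, by [22], every measurable partition $S_1,S_2,S_3$ of $\mathbb B$ satisfies $\pi(S_3)\ge d(S_1,S_2)\pi(S_1)\pi(S_2)$, where $d$ is the cross-ratio distance. This distance dominates the Hilbert distance. In the coordinates of the proof of Theorem 4.5, the latter dominates $|y-y'|_\infty\ge|y-y'|/\sqrt N$. The Cheeger constant in these coordinates is thus at least $1/(2\sqrt N)$, and Cheeger's inequality gives the claim.
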